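# Single-reward Learnability Implies Safe Reward-free Learnability in Every Finite Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning (RF-RL), an agent explores first and is told its objective afterwards. Guarantees for RF-RL, with or without safety constraints, are usually proved under structural assumptions such as tabular or low-rank dynamics. We ask what reward-freeness and safety cost in an arbitrary finite class $\mathcal P$ of transition models.

Our main theorem is that if each known reward $r(s,a,s')$ can be optimized with polynomially many unconstrained episodes, then one polynomial exploration phase suffices for all rewards and all strictly feasible planning constraints. This phase executes only Markov policies that are safe in every episode. Quantitatively, suppose that one reward costs $C/\epsilon^2$ episodes and the safety margin is $\Delta$. Then the leading cost of safe RF-RL is $C/(\Delta\epsilon^4)$, up to powers of the horizon and logarithms of the numbers of models, states and actions. If no dependence on the numbers of states and actions is allowed, it is $C^3/(\Delta\epsilon^4)$. Both rates are attained by explicit classes.

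The implication fails, by an exponential gap, if single-reward learnability is assumed only for rewards $r(s,a)$. We also show that every learning algorithm for $\mathcal P$, whatever its task, can be simulated with safe Markov policies.

## 1 Introduction

RF-RL separates data collection from decision making (Jin et al., 2020). The agent explores without a reward, and must later produce a good policy for whichever reward it receives. Huang, Yang and Liang (2023) added the requirement that every exploration policy respect a cost constraint, given a safe baseline policy. They showed that in tabular and low-rank Markov decision processes (MDPs), this changes the best known bounds only by factors that depend on the safety margins.

A similar pattern is known for reward-freeness itself. It costs a factor $S$, the number of states, in tabular MDPs (Jin et al., 2020), and no factor of the dimension in linear MDPs (Wagenmaker et al., 2022). Each of these comparisons rests on an algorithm built for one structure. They leave open whether the pattern is a property of those structures or of RL in general.

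*If a class of environments can be learned efficiently for one known reward at a time, with no constraint, can it always be explored efficiently with no reward and with safety in every episode? If so, at what price?*

We answer both questions for finite model classes, the setting also used by Huang et al. (2023) for low-rank MDPs. We assume nothing about rank, features or coverage.

**Main contributions.**

- First, we give an exploration framework, SCOUT, that tests successive model estimates with safe Markov policies. The total discrepancy that its tests can encounter is logarithmic in $|\mathcal P|$ (Theorem 1).
- Second, we show that every learning algorithm has a safe version. At constant confidence the overhead is $O(H^3\log|\mathcal P|/\kappa)$, where $H$ is the horizon and $\kappa$ is the margin of the baseline (Theorem 2). The factor $\log|\mathcal P|$ cannot be removed (Theorem 3).
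- Third, and most importantly, we bound the sample complexity of safe RF-RL by the unconstrained single-reward complexity of the same class (Theorems 4 and 5). The algorithm needs neither the single-reward learners nor their complexity.
- Finally, we prove that the resulting rates are sharp, and that the hypothesis must cover rewards that depend on the next state (Theorem 6).

The results are statistical. We do not claim computational efficiency, and we have not optimized the powers of $H$.

## 2 Preliminaries and problem formulation

### 2.1 Episodic Markov decision processes

The state and action spaces are finite, with arbitrarily large sizes $S$ and $A$. The initial state $s_1$ is fixed. We call $z=(h,s,a)$, with $h\in[H]$, a *point*. A *model* $P$ assigns a next-state distribution $P(\cdot|z)$ to each point.

A policy may be randomized and history dependent. The set of Markov policies is $\mathcal X$. We write $\mathbb P_P^\pi$ for the law of the trajectory $(s_1,a_1,\dots,s_{H+1})$, and $d_P^\pi(z)$ for the probability of visiting $z$. Thus $\sum_z d_P^\pi(z)=H$. We also put $d_P^\pi(h,s)=\sum_a d_P^\pi(h,s,a)$.

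We use one classical fact (Altman, 1999, Theorem 6.1). If $d$ is the occupancy measure under $P$ of any policy or mixture of policies, then the Markov policy $\pi_h(a|s)=d(h,s,a)/d(h,s)$ also has occupancy measure $d$ under $P$. We call it the *equivalent Markov policy under $P$*. In particular, $\{d_P^\pi:\pi\in\mathcal X\}$ is compact and convex.

A *utility*, meaning a reward or a cost, is a function $u(z,s')\ge0$ whose sum along any trajectory is at most 1. Its value is $V^\pi_{P,u}$. Utilities that do not depend on $s'$ are *state-action utilities*. We compare models with the pseudometric
$$\rho(P,Q)=\max_{\pi\in\mathcal X}\max_u|V^\pi_{P,u}-V^\pi_{Q,u}|.$$

Let $\mathsf h^2(\mu,\nu)=1-\sum\sqrt{\mu\nu}$ be the squared Hellinger distance. Recall that $\mathsf h$ is a metric and that $\mathsf h^2\le\mathrm{TV}\le\sqrt2\,\mathsf h$. The *information* that $\pi$ provides for telling $P$ from $Q$ is
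$$I^\pi(P,Q)=\sum_z d_Q^\pi(z)\,\mathsf h^2\big(P(\cdot|z),Q(\cdot|z)\big).$$

### 2.2 Safe reward-free reinforcement learning

**Assumption 1 (Realizability).** The true model $P^*$ belongs to a known finite class $\mathcal P$.

A policy is *$(c,\tau)$-safe* if $V^\pi_{P^*,c}\le\tau$. The *margin* of the constraint is $\tau-\min_\pi V^\pi_{P^*,c}$.

**Assumption 2 (Feasibility).** The agent knows the exploration constraint $(c,\tau)$ with $\tau\le1$, its margin $\Delta$, and a Markov policy $\pi^0$ with $V^{\pi^0}_{P^*,c}\le\tau-\kappa$ for a known $\kappa>0$. Every planning constraint has margin at least a known $\Delta_{\min}\in(0,1]$.

We adopt the objective of Huang et al. (2023). With probability at least $1-\delta$, both of the following must hold.

1. Every policy executed during exploration is Markov and $(c,\tau)$-safe.
2. Given any reward $r^*$ and constraint $(c^*,\tau^*)$, the agent outputs, without further data, a $(c^*,\tau^*)$-safe policy whose value is within $\epsilon$ of the best such policy.

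Our benchmark has a known reward and no constraint.

**Definition 1 (Single-reward complexity).** $N(\alpha)$ is the least $n$ with the following property. For every reward $r$, some algorithm uses at most $n$ episodes and, under each $P\in\mathcal P$, outputs an $\alpha$-optimal policy for $r$ with probability at least $2/3$. We set $\bar N(\alpha)=N(\alpha)+\alpha^{-2}$.

The algorithms in Definition 1 may be unrelated for different rewards. They may execute arbitrary policies, and they may behave arbitrarily on models outside $\mathcal P$.

## 3 The SCOUT framework

It is safe to run an arbitrary policy with probability $\kappa$ and the baseline otherwise. That mixture is not Markov, however, and its equivalent Markov policy depends on the unknown $P^*$. Theorem 3 shows that this obstacle can be exponentially costly. SCOUT (Safe Checking Of Unverified Transitions) overcomes it by using only an accurate estimate of the *baseline's* trajectory distribution.

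### 3.1 Algorithm design

The framework takes a **probe rule** as input. This is any map $Q\mapsto\pi_Q\in\mathcal X$, defined on all models, including those outside $\mathcal P$. The probe $\pi_Q$ is the experiment that we would like to run in order to check $Q$.

**Model estimation.** We keep a separate Bayesian mixture for each step. Before episode $k$, for a point $z$ at step $h$, let
$$Q_k(\cdot|z)=\sum_{P\in\mathcal P}w_{k,h}(P)P(\cdot|z),\qquad w_{k,h}(P)\propto\prod_{j<k}P(s^j_{h+1}|h,s_h^j,a_h^j).\tag{1}$$

**Exploration policy.** Put $\lambda=\kappa/(16H)$. For a model $Q$, define
$$q_h(s)=\frac{\lambda d_Q^{\pi_Q}(h,s)}{\lambda d_Q^{\pi_Q}(h,s)+(1-\lambda)d_Q^{\pi^0}(h,s)},\qquad 0/0:=0.\tag{2}$$
At $(h,s)$, the Markov policy $\tilde\pi_Q$ follows $\pi_Q$ with probability $q_h(s)$ and follows $\pi^0$ otherwise. Its occupancy measure under $Q$ is $\lambda d_Q^{\pi_Q}+(1-\lambda)d_Q^{\pi^0}$.

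> **Algorithm 1: SCOUT**
>
> **Input:** a probe rule, $\pi^0$, $\kappa$, $\delta$. Set $\iota=H\log|\mathcal P|+\log(2/\delta)$.
>
> 1. Run $\pi^0$ for $\lceil64\iota/\kappa\rceil$ episodes. Let $P^0\in\mathcal P$ maximize their likelihood.
> 2. For $k=1,2,\dots$:
>    - Compute $Q_k$ from (1), using the episodes of this loop.
>    - If $\mathsf h^2(\mathbb P^{\pi^0}_{Q_k},\mathbb P^{\pi^0}_{P^0})\le\kappa/16$, execute $\tilde\pi_{Q_k}$. Otherwise execute $\pi^0$.

### 3.2 Theoretical analysis

**Theorem 1 (Safety and information budget of SCOUT).** Under Assumptions 1 and 2, for any probe rule, the following hold with probability at least $1-\delta$:

(i) Every executed policy is Markov and $(c,\tau)$-safe.

(ii) $\displaystyle\sum_{k\ge1}\min\{1,I^{\pi_{Q_k}}(P^*,Q_k)\}\le B:=64H^2\iota/\kappa$.

The proof is in Appendix A. The policy $\tilde\pi_Q$ can incur extra cost only after it departs from $\pi^0$. The probability of ever departing is an expectation over baseline trajectories, so it can be controlled even when $Q$ is wrong everywhere else. If $Q_k$ is inaccurate on the baseline, then running the baseline is itself informative.

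## 4 The Sim-SCOUT algorithm

### 4.1 Algorithm design

Let $\mathtt A$ be any algorithm that uses at most $n\ge1$ episodes, padded to use exactly $n$.

**Probe rule.** Let $\pi_Q$ be the Markov policy equivalent under $Q$ to a uniformly random episode of $\mathtt A$ running on $Q$.

**Output.** Run the loop of SCOUT for $T=\lceil36nB/\delta^2\rceil$ episodes. Draw $k$ uniformly from $[T]$. Simulate $\mathtt A$ on $Q_k$, and return its transcript and output.

### 4.2 Theoretical analysis

**Theorem 2 (Every algorithm has a safe version).** Under Assumptions 1 and 2, Sim-SCOUT uses $O\big(nH^2\iota/(\kappa\delta^2)\big)$ episodes. With probability at least $1-\delta$, all its policies are Markov and safe. The law of what it returns is within total variation $2\delta$ of the law of the transcript and output of $\mathtt A$ on $P^*$.

The theorem applies to any task, including RF-RL with state-action utilities. The next result shows that some control on the model class is indispensable.

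**Theorem 3 (The class size is necessary).** For every $H\ge11$, there is a class with $\log_2|\mathcal P|=2^H+1$, $A=2$ and $\kappa=1/4$, in which some bit of the model can be determined from one unconstrained episode. Any algorithm that executes Markov policies, and is both safe and correct about this bit with probability $2/3$, needs more than $2^H/(8H)$ episodes.

Both proofs are in Appendix B.

## 5 The Free-SCOUT algorithm

### 5.1 Algorithm design

**Probe rule.** For $\eta\in(0,1)$, define the *certification rate* of a model $Q$ by
$$\beta_\eta(Q)=\max_{\pi\in\mathcal X}\ \min\Big\{1,\ \min_{P\in\mathcal P:\ \rho(P,Q)>\eta}I^\pi(P,Q)\Big\}.\tag{3}$$
A minimum over the empty set is $+\infty$. Let $\pi_Q$ attain the maximum. It tests $Q$ against all distant models at once.

**Estimation routine.** Run SCOUT with this probe rule, and give episode $k$ the weight $\beta_\eta(Q_k)$. Stop when the total weight exceeds $2B$. Return any $\hat P\in\mathcal P$ for which the episodes with $\rho(\hat P,Q_k)>\eta$ have total weight at most $B$. If there is none, return an arbitrary model.

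> **Algorithm 2: Free-SCOUT**
>
> *Exploration* (each call has failure probability $\delta/2$):
>
> 1. Call the estimation routine with baseline $\pi^0$, margin $\kappa$ and $\eta=\Delta/8$. Let $\pi^1\in\mathcal X$ minimize the cost $c$ in the returned model.
> 2. Call it with baseline $\pi^1$, margin $\Delta/2$ and $\eta=\epsilon\Delta_{\min}/8$. Let $\hat P$ be the result.
>
> *Planning:*
>
> 3. Output $\bar\pi\in\mathcal X$ maximizing $V^\pi_{\hat P,r^*}$ subject to $V^\pi_{\hat P,c^*}\le\tau^*-\epsilon\Delta_{\min}/4$.

### 5.2 Theoretical analysis

The central result is that single-reward learnability forces the certification rate to be large at every model.

**Theorem 4 (Single-reward learnability implies certifiability).** For $\eta\in(0,1)$, put
$$\alpha=\frac{\eta}{16H},\qquad\alpha'=\frac{10^{-6}}{H^2\bar N(\alpha)},$$
$$D(\eta)=\min\left\{\frac{H^2\,\bar N(\alpha)\log(4HSA)}{\eta^2},\ \ \bar N(\alpha')\log\frac{|\mathcal P|}{\alpha'}\right\}.$$
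Then $1/\beta_\eta(Q)=O(D(\eta))$ for every model $Q$, whether or not $Q\in\mathcal P$. The implied constant is absolute.

The proof is in Appendix C, and its main idea is as follows. Suppose that several models differ from $Q$ on disjoint sets of points. Then one reward can pay for exposing all these differences, while giving every policy the same value under $Q$. A learner for that reward must therefore test $Q$ against all of these models.

If no policy is informative about many distant models, a random sample of them admits such disjoint sets. The difficulty is that the resulting test may overfit the sample. When the sample is large compared with $\log(SA)$, no point can overfit, and this gives the first bound.

For the second bound, we make use of the overfitting. Independent samples overfit at different points, so those points give disjoint sets for half of the entire population. A second reward, built on these sets, then yields a test that generalizes.

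**Theorem 5 (Sample complexity of Free-SCOUT).** Under Assumptions 1 and 2, for $\epsilon,\delta\in(0,1)$, Free-SCOUT meets the safe RF-RL objective with probability at least $1-\delta$. Its number of episodes is
$$O\left(H^2\Big(H\log|\mathcal P|+\log\frac2\delta\Big)\left[\frac{D(\epsilon\Delta_{\min}/8)}{\Delta}+\frac{D(\Delta/8)}{\kappa}\right]\right).$$

Three consequences follow. In the last two, planning is unconstrained ($\Delta_{\min}=1$), $\epsilon\le\Delta$, and $\kappa=\Theta(\Delta)$. We suppress logarithms and powers of $H$.

- *Polynomial learnability.* If $N(\alpha)$ is polynomially bounded, then safe RF-RL has polynomial sample complexity, with no dependence on $S$ or $A$.
- *At most exponentially many states and actions.* The cost is $\bar N(\epsilon/(128H))/(\Delta\epsilon^2)$, which is linear in the single-reward complexity. If $N(\alpha)\le C/\alpha^2$ with $C\ge1$, it is $C/(\Delta\epsilon^4)$.
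- *Arbitrary state and action spaces.* The cost is governed by the self-composition $\bar N(1/\bar N(\epsilon))$. If $N(\alpha)\le C/\alpha^2$, it is $C^3/(\Delta\epsilon^4)$.

Specialized algorithms do better on particular classes, such as tabular MDPs. For general classes, neither rate can be improved.

**Theorem 6 (Sharpness).** Let $C\ge1$, $\epsilon\le1/20$, $\Delta\in(0,1]$ and $\delta=1/3$.

(a) There is a class with $H=2$, $\log(SA|\mathcal P|)=O(\log(C/\epsilon))$ and $N(\alpha)=O(C/\alpha^2)$ for all $\alpha\le1$, on which safe RF-RL with $\kappa=\Delta$ needs $\Omega(C/(\Delta\epsilon^4))$ episodes.

(b) There is a class with $H=1$, $\log|\mathcal P|=O(\log(C/\epsilon))$ and $N(\alpha)=O(C/\alpha^2)$ for all $\alpha\le1$, on which safe RF-RL with $\kappa=\Delta$ needs $\Omega(C^3/(\Delta\epsilon^4))$ episodes.

(c) For every $k\ge2$, there is a class with $H=2$, $|\mathcal P|=2^k$ and $S,A=O(2^k)$, in which each known state-action reward can be optimized to accuracy $\alpha\le1$ with $O(\alpha^{-2}\log(2/\alpha))$ episodes. Yet unconstrained RF-RL for state-action rewards at accuracy $1/20$ needs $\Omega(2^k)$ episodes.

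The proof is in Appendix D. Part (c) shows that the choice between $r(s,a)$ and $r(s,a,s')$, which rarely matters elsewhere, decides whether single-reward learnability implies reward-free learnability.

## 6 Related works

**Reward-free reinforcement learning.** The tabular problem was studied by Jin et al. (2020), Ménard et al. (2021) and Ridel and Cohen (2026). Chen and Zhang (2026) treat finite families of rewards. Wagenmaker et al. (2022) compare reward-free and reward-aware learning in linear MDPs. Agarwal et al. (2020) treat low-rank MDPs, and Chen, Modi et al. (2022) give sufficient conditions for nonlinear function approximation. We know of no earlier bound on reward-free complexity in terms of single-reward complexity that holds for every finite class.

**General decision making.** The closest general theory is that of decision-estimation coefficients (Foster et al., 2021, 2023). Chen, Mei and Bai (2022) define such coefficients for reward-free learning and for model estimation, and prove upper and lower bounds in terms of them. From this literature we borrow layerwise online estimation, improper reference models, and the device of running a learner on a reference model.

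The max-min experiment (3) goes back to Chernoff (1959), and it is a variant of these coefficients. Its use resembles the halving arguments of exact learning (Hegedűs, 1995). The new ingredient is Theorem 4, which controls it using learners that each handle only one known reward.

**Safe reinforcement learning.** Safety in every episode, given a baseline, has been achieved in tabular MDPs (Liu et al., 2021; Yu et al., 2024), in linear MDPs (Kitamura et al., 2025), and for tabular and low-rank RF-RL (Huang et al., 2023). Falling back on the baseline when the estimate is inaccurate there follows Liu et al. and Huang et al. Our planning argument also follows Huang et al. The coupling used to bound the extra cost is that of conservative policy iteration (Kakade and Langford, 2002).

## 7 Conclusion

In a finite model class, withholding the reward and requiring safe Markov exploration preserve polynomial learnability. For classes with single-reward complexity $C/\epsilon^2$, we determined the worst-case cost up to logarithms and powers of the horizon. The optimal horizon dependence remains open, as does the existence of a computationally efficient reduction.

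# Supplementary Material

Two auxiliary inequalities, Lemmas 3 and 4, are stated and proved in Appendix E.

## A Analysis of the SCOUT framework

**Proof of Theorem 1.** Put $\theta=\kappa/64$ and $\mathsf h_0(P,Q)=\mathsf h(\mathbb P_P^{\pi^0},\mathbb P_Q^{\pi^0})$.

**Step 1: The baseline estimate.** Fix $P$ with $\mathsf h_0^2(P,P^*)>\theta$. Over the initial episodes, the square root of the likelihood ratio of $P$ to $P^*$ has expectation at most $(1-\theta)^{\iota/\theta}\le e^{-\iota}\le\delta/(2|\mathcal P|)$. By Markov's inequality and a union bound, $\mathsf h_0^2(P^0,P^*)\le\theta$ with probability at least $1-\delta/2$.

We work on this event. The test in Algorithm 1 has threshold $4\theta$, so the triangle inequality gives
$$\mathsf h_0^2(Q_k,P^*)\le9\theta\ \text{ if the test passes},\qquad\mathsf h_0^2(Q_k,P^*)>\theta\ \text{ if it fails}.\tag{4}$$

**Step 2: Safety.** Suppose that $Q=Q_k$ passes the test. Let $F=1-\prod_h(1-q_h(s_h))\in[0,1]$, a function of the trajectory. Couple $\tilde\pi_Q$ with $\pi^0$ until the first time it selects $\pi_Q$. Total costs lie in $[0,1]$, so
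$$V^{\tilde\pi_Q}_{P^*,c}\le V^{\pi^0}_{P^*,c}+\mathbb E^{\pi^0}_{P^*}F.$$
By (2),
$$\mathbb E_Q^{\pi^0}F\le\sum_{h,s}d_Q^{\pi^0}(h,s)q_h(s)\le\frac{H\lambda}{1-\lambda}\le\frac\kappa8.$$
For any distributions $\mu,\nu$, the Euclidean triangle inequality gives $\sqrt{\mathbb E_\mu F}\le\sqrt{\mathbb E_\nu F}+\sqrt2\,\mathsf h(\mu,\nu)$. Together with (4), this yields $\mathbb E^{\pi^0}_{P^*}F\le\kappa/4+36\theta<\kappa$, which proves (i).

**Step 3: The estimation error.** Let $\mathsf h_k$ be the Hellinger distance between the trajectory laws of $P^*$ and $Q_k$ under the policy executed in episode $k$. Let $\xi_k$ be the square root of the likelihood ratio of $Q_k$ to $P^*$ on that episode. Its conditional mean is $1-\mathsf h_k^2$. Hence $\prod_{k\le T}\xi_ke^{\mathsf h_k^2}$ is a nonnegative supermartingale.

For each step $h$, the mixture (1) telescopes. Writing $z_h^k=(h,s_h^k,a_h^k)$,
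$$\prod_{k\le T}Q_k(s^k_{h+1}|z_h^k)=\frac1{|\mathcal P|}\sum_{P\in\mathcal P}\prod_{k\le T}P(s^k_{h+1}|z_h^k).$$
Keeping only the term $P=P^*$ gives $\prod_{k\le T}\xi_k\ge|\mathcal P|^{-H/2}$. By Ville's inequality, $\sum_k\mathsf h_k^2\le\iota$ with probability at least $1-\delta/2$.

**Step 4: The budget.** If $Q_k$ passes the test, Lemma 3(a) gives
$$\lambda I^{\pi_{Q_k}}(P^*,Q_k)\le I^{\tilde\pi_{Q_k}}(P^*,Q_k)\le4H\mathsf h_k^2.$$
If it fails, (4) gives $1\le64\mathsf h_k^2/\kappa$. In both cases, the $k$-th term in (ii) is at most $64H^2\mathsf h_k^2/\kappa$. Summing over $k$ proves (ii). ∎

## B Analysis of Sim-SCOUT

### B.1 Proof of Theorem 2

Safety and the episode count follow from Theorem 1 and the choice of $T$. Let $I_k=\min\{1,I^{\pi_{Q_k}}(P^*,Q_k)\}$. By Lemma 4, the laws of $\mathtt A$ on $Q_k$ and on $P^*$ are within total variation $6\sqrt{nI_k}$. On the event of Theorem 1, Jensen's inequality bounds the average of this quantity over $k\le T$ by $6\sqrt{nB/T}\le\delta$. The complementary event contributes at most another $\delta$. ∎

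### B.2 Proof of Theorem 3

Let $m=2^H$. A model is a pair $(\sigma,v)\in\{0,1\}^m\times\{0,1\}$. The state $(i,b)\in[m]\times\{0,1\}$ belongs to *lane* $b\oplus\sigma_i$. The transitions are as follows.

- From $s_1$, action $e$ leads to a uniform state in lane $e$.
- In lane $e$, action $e$ leads to a uniform state in the same lane. At step $H$ it instead leads to a state *home* if $e=0$, and to a state that displays $v$ if $e=1$.
- The other action leads to an absorbing state *off*.

The cost is 1 if the last state is not *home*, and 0 otherwise. We take $\tau=\kappa=1/4$, and the baseline always plays 0. Always playing 1 reveals $v$ in one episode.

Draw the model uniformly, and consider $T\le m/(8H)$ episodes. For a Markov policy, let $p_h^e$ be the average probability of action 1 over lane $e$ at step $h$, with $p_1^0=p_1^1=\pi_1(1|s_1)$. Safety means $\prod_h(1-p_h^0)\ge3/4$, so it forces $p_h^0\le1/4$ for all $h$. For $h\ge2$,
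$$p_h^1-p_h^0=\frac1m\sum_i(-1)^{\sigma_i}\big(\pi_h(1|i,1)-\pi_h(1|i,0)\big).$$

At most $m/8$ indices $i$ are ever visited. Given the past, the bits $\sigma_i$ of unvisited indices are independent and uniform. By Hoeffding's inequality, the difference above exceeds $1/4$ with probability at most $e^{-m/128}$. A union bound over episodes and steps gives failure probability at most $(m/8)e^{-m/128}<10^{-4}$.

Whenever these differences are at most $1/4$, a safe episode reveals $v$ with probability $\prod_hp_h^1\le2^{-H}$. Until it is revealed, $v$ is independent of the transcript. The probability of being both safe and correct is therefore at most $1/2+T2^{-H}+10^{-4}<2/3$. ∎

## C Analysis of Free-SCOUT

In C.1 and C.2, fix $Q$ and abbreviate
$$t_P(z)=\mathrm{TV}\big(P(\cdot|z),Q(\cdot|z)\big),\qquad\ell_P(z)=\mathsf h^2\big(P(\cdot|z),Q(\cdot|z)\big),\qquad I^\pi(P)=I^\pi(P,Q).$$

### C.1 Supporting lemmas

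The first lemma turns single-reward learners into one test against many models.

**Lemma 1 (Disjoint regions give a common test).** Let $P_1,\dots,P_n\in\mathcal P$, with repetitions allowed. Let $R_1,\dots,R_n$ be disjoint sets of points, and let $\zeta\in(0,1]$. There is $\pi\in\mathcal X$ such that
$$I^\pi(P_i)\ge\frac{10^{-4}}{\bar N(\zeta/(4H))}$$
for every $i$ with $\max_{\pi'\in\mathcal X}\sum_{z\in R_i}d_{P_i}^{\pi'}(z)t_{P_i}(z)\ge\zeta$.

*Proof.* Put $a=\zeta/(4H)$. Let $g_i(z,s')=\mathbf 1\{P_i(s'|z)>Q(s'|z)\}$. For signs $\sigma\in\{\pm1\}^n$, define
$$r_\sigma(z,s')=\frac1{2H}\Big(1+\sum_j\sigma_j\mathbf 1\{z\in R_j\}\big(g_j(z,s')-\mathbb E_{s''\sim Q(\cdot|z)}g_j(z,s'')\big)\Big).$$
The regions are disjoint, so $r_\sigma\in[0,1/H]$ and $r_\sigma$ is a valid reward. Under $Q$, every policy has value exactly $1/2$.

Fix an index $i$ that satisfies the hypothesis, with maximizer $\pi'$. Then
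$$V^{\pi'}_{P_i,r_\sigma}=\frac12+\frac{\sigma_iw+Y}{2H},$$
where $w\ge\zeta$ and $Y$ is a linear combination of the other signs. For uniform $\sigma$, with probability at least $1/4$ we have both $\sigma_i=1$ and $Y\ge0$. For such a *favorable* $\sigma$, the optimal value under $P_i$ is at least $1/2+2a$.

For each $\sigma$, consider the following procedure, which does not depend on $i$. Run the learner of Definition 1 for $r_\sigma$ at accuracy $a$, and then execute its output $\lceil12/a^2\rceil$ times. This takes at most $13\bar N(a)$ episodes.

Let $E$ be the event that the average return of the final episodes exceeds $1/2+a/2$. By Chebyshev's inequality, $E$ has probability at most $1/12$ under $Q$. If $\sigma$ is favorable, $E$ has probability at least $2/3-1/12$ under $P_i$. The two transcript laws are then at total variation distance at least $1/2$.

Let $\pi_\sigma$ be the Markov policy that Lemma 4 associates with this procedure on $Q$. For favorable $\sigma$, that lemma gives $I^{\pi_\sigma}(P_i)\ge1/(144\cdot13\,\bar N(a))$. Let $\pi$ be equivalent under $Q$ to the uniform mixture of the $\pi_\sigma$. Information is linear in the occupancy measure, and $4\cdot144\cdot13<10^4$. ∎

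Now let $p$ be a distribution on $\{P\in\mathcal P:\rho(P,Q)>\eta\}$. With $\alpha=\eta/(16H)$, put
$$\beta=\max_{\pi\in\mathcal X}\mathbb E_{P\sim p}I^\pi(P),\qquad\gamma=10^{-4}/\bar N(\alpha).$$

**Lemma 2 (A random sample has a common test).** Suppose that $\beta\le\eta^2/(128nH)$. To each tuple $G=(P_1,\dots,P_n)$ from the support of $p$, one can assign a policy $\pi_G\in\mathcal X$ that does not depend on the order of the entries, such that for every $i$,
$$\Pr_{G\sim p^n}\big[I^{\pi_G}(P_i)\ge\gamma\big]\ge3/4.$$

*Proof.* Returns lie in $[0,1]$, so value differences are bounded by the total variation distance between trajectory laws. By Lemma 3(b), each $P$ in the support of $p$ therefore has a policy $\pi^P$ with $\sum_z\min\{d_P^{\pi^P},d_Q^{\pi^P}\}(z)\,t_P(z)>\eta$. Define
$$\mu_P(z)=\min\{d_P^{\pi^P},d_Q^{\pi^P}\}(z)\ t_P(z)\ \mathbf 1\{t_P(z)\ge\eta/(2H)\}.$$
The indicator removes mass at most $\eta/2$, so $\sum_z\mu_P(z)\ge\eta/2$.

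We next bound the overlap of two such measures. Consider a point at which $\mu_P$ and $\mu_{P'}$ are both positive and $t_P\le t_{P'}$. At this point,
$$\min\{\mu_P,\mu_{P'}\}\le d_Q^{\pi^P}t_{P'}\le\frac{2H}\eta d_Q^{\pi^P}t_{P'}^2\le\frac{4H}\eta d_Q^{\pi^P}\ell_{P'}.$$
The case $t_{P'}\le t_P$ is symmetric. Hence
$$\sum_z\min\{\mu_P,\mu_{P'}\}(z)\le\frac{4H}\eta\big(I^{\pi^P}(P')+I^{\pi^{P'}}(P)\big).$$
For independent $P,P'\sim p$, the right side has expectation at most $8H\beta/\eta$. Thus
$$W_i=\sum_{j\ne i}\sum_z\min\{\mu_{P_i},\mu_{P_j}\}(z)$$
has expectation at most $\eta/16$. By Markov's inequality, $W_i\le\eta/4$ with probability at least $3/4$.

Assign each point $z$ to one index $i$ that maximizes $\mu_{P_i}(z)$. This defines disjoint regions with $\mu_{P_i}(R_i)\ge\eta/2-W_i$. Lemma 1 with $\zeta=\eta/4$ gives a policy with information at least $\gamma$ for every $i$ such that $W_i\le\eta/4$. This last property is invariant under reordering $G$, so one such policy can be chosen for each multiset. ∎

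### C.2 Proof of Theorem 4

If no model in $\mathcal P$ is farther than $\eta$ from $Q$, then $\beta_\eta(Q)=1\ge1/D(\eta)$. Otherwise, apply the minimax theorem to the bilinear function $(d_Q^\pi,p)\mapsto\mathbb E_pI^\pi(P)$. It shows that it suffices to prove $1/\beta=O(D(\eta))$ for each $p$ as above.

We use the following inequality twice. If $X_1,\dots,X_n\in[0,1]$ are independent with mean $\mu$, then $\mathbb Ee^{X_i}\le e^{2\mu}$, and so
$$\Pr\Big[\sum_iX_i>2n\mu+b\Big]\le e^{-b}.\tag{5}$$

**Step 1: The bound with $\log(SA)$.** Put $b=\log(4HSA)$ and $n=\lceil4Hb/\gamma\rceil$. Suppose that $\beta\le\eta^2/(128nH)$, and draw $G\sim p^n$.

By (5) and a union bound, with probability at least $3/4$,
$$\sum_i\ell_{P_i}(z)\le2n\,\mathbb E_p\ell_P(z)+b\quad\text{for every }z.$$
By Lemma 2 and Markov's inequality, with probability at least $1/2$, at least half of the indices satisfy $I^{\pi_G}(P_i)\ge\gamma$. Some $G$ has both properties. For that $G$,
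$$\frac{n\gamma}2\le\sum_iI^{\pi_G}(P_i)\le2n\beta+Hb\le2n\beta+\frac{n\gamma}4.$$
Hence $\beta\ge\gamma/8$. In all cases, therefore, $\beta\ge\min\{\gamma/8,\ \eta^2/(128nH)\}$. This gives $1/\beta=O(H^2b\,\bar N(\alpha)/\eta^2)$.

**Step 2: Disjoint regions from overfitting.** Now choose new parameters
$$\zeta=\frac\gamma{4H},\qquad b=\log\frac{24H|\mathcal P|}\zeta,\qquad n=\Big\lceil\frac{24H(b+1)}\zeta\Big\rceil,$$
and suppose that
$$\beta\le\min\Big\{\frac{\eta^2}{128nH},\ \frac{\zeta^2}{4608H}\Big\}.\tag{6}$$
Let $\bar t(z)=\mathbb E_pt_P(z)$. The *overfit set* of a tuple $G$ is
$$\mathcal O(G)=\Big\{z:\sum_it_{P_i}(z)>2n\bar t(z)+b+1\Big\}.$$

Independently for each $P$ in the support of $p$, form a tuple $G_P$ whose first entry is $P$ and whose other $n-1$ entries are independent draws from $p$. Define
$$R_P=\mathcal O(G_P)\setminus\bigcup_{P'\ne P}\mathcal O(G_{P'}),\qquad X_P=\sum_{z\notin R_P}d_Q^{\pi_{G_P}}(z)\,t_P(z).$$
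The regions $R_P$ are disjoint. We claim that $\mathbb EX_P\le\zeta/8$, where the expectation is over the tuples and an independent $P\sim p$.

First consider the points outside $\mathcal O(G_P)$. When $P\sim p$, the tuple $G_P$ has law $p^n$. Both $\pi_G$ and $\mathcal O(G)$ are symmetric in $G$. By exchangeability, these points contribute
$$\mathbb E_{G\sim p^n}\sum_{z\notin\mathcal O(G)}d_Q^{\pi_G}(z)\,\frac1n\sum_it_{P_i}(z)\ \le\ 2\max_\pi\sum_zd_Q^\pi(z)\bar t(z)+\frac{H(b+1)}n.$$
By Cauchy–Schwarz and $t_P^2\le2\ell_P$, the maximum is at most $\sqrt{2H\beta}$. By (6) and the choice of $n$, each of the two terms is at most $\zeta/24$.

Next consider the points in $\mathcal O(G_{P'})$ for some $P'\ne P$. The first entry of $G_{P'}$ contributes at most 1 to the sum that defines $\mathcal O(G_{P'})$. So (5) gives $\Pr[z\in\mathcal O(G_{P'})]\le e^{-b}$ for every $z$. For fixed $P$, these events are independent of $G_P$. Such points therefore contribute at most $H|\mathcal P|e^{-b}=\zeta/24$. This proves the claim.

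**Step 3: A second application of Lemma 1.** By Markov's inequality, $X_P\le\zeta/2$ with probability at least $3/4$. By Lemma 2, $I^{\pi_{G_P}}(P)\ge\gamma$ with probability at least $3/4$. We can therefore fix the tuples so that both inequalities hold on a set of models of $p$-mass at least $1/2$.

Take $P$ in this set and write $\pi=\pi_{G_P}$. By Lemma 3,
$$\sum_z\min\{d_P^\pi,d_Q^\pi\}(z)\,t_P(z)\ge\mathrm{TV}(\mathbb P_P^\pi,\mathbb P_Q^\pi)\ge\mathsf h^2(\mathbb P_P^\pi,\mathbb P_Q^\pi)\ge\frac\gamma{4H}=\zeta.$$
Subtracting $X_P$ shows that $\sum_{z\in R_P}d_P^\pi(z)t_P(z)\ge\zeta/2$.

Lemma 1 now gives a single policy with information at least $10^{-4}/\bar N(\zeta/(8H))$ for all these models. Since $\alpha'\le\zeta/(8H)$ and $\bar N$ is nonincreasing, we get $\beta\ge10^{-4}/(2\bar N(\alpha'))$.

Allowing for the failure of (6), we have shown that
$$\frac1\beta\le\max\Big\{\frac{128nH}{\eta^2},\ \frac{4608H}{\zeta^2},\ 2\cdot10^4\,\bar N(\alpha')\Big\}.$$
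Finally, $\eta^{-2}\le\bar N(\alpha)\le1/\zeta$ and $24H/\zeta\le1/\alpha'$. The first two terms are thus $O(bH^2/\zeta^2)=O(b\,\bar N(\alpha'))$, and $b\le\log(|\mathcal P|/\alpha')$. This is the second bound in $D(\eta)$. ∎

### C.3 Proof of Theorem 5

**Step 1: The estimation routine.** By Theorem 4, every episode of the loop has weight $\Omega(1/D(\eta))$. The routine therefore uses $O(B\,D(\eta))$ episodes, including the initial ones.

Work on the event of Theorem 1. If $\rho(P^*,Q_k)>\eta$, then (3) gives $\beta_\eta(Q_k)\le\min\{1,I^{\pi_{Q_k}}(P^*,Q_k)\}$. Such episodes have total weight at most $B$, so $P^*$ is an admissible output. The total weight exceeds $2B$, so some $Q_k$ is within $\eta$ of both $P^*$ and the returned model. These two models are therefore within $2\eta$ of each other.

**Step 2: Exploration.** The first call estimates all values to within $\Delta/4$. Hence $V^{\pi^1}_{P^*,c}\le\tau-\Delta/2$, and $\pi^1$ is a valid baseline for the second call. With probability at least $1-\delta$, both calls are safe and
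$$\rho(\hat P,P^*)\le\epsilon_1:=\epsilon\Delta_{\min}/4.$$
Adding the episode counts of the two calls gives the stated bound.

**Step 3: Planning.** Any policy that meets the planning constraint in $\hat P$ is $(c^*,\tau^*)$-safe in $P^*$. Let $\pi^*\in\mathcal X$ be optimal among the safe policies, and let $\underline\pi\in\mathcal X$ minimize the true cost $c^*$. Mix $\pi^*$ and $\underline\pi$ with weights $1-\epsilon/2$ and $\epsilon/2$, and let $\pi'$ be the equivalent Markov policy under $\hat P$. Then
$$V^{\pi'}_{\hat P,c^*}\le\tau^*+\epsilon_1-\frac{\epsilon\Delta_{\min}}2=\tau^*-\epsilon_1.$$
So $\pi'$ is feasible, and
$$V^{\bar\pi}_{P^*,r^*}\ge V^{\pi'}_{\hat P,r^*}-\epsilon_1\ge V^{\pi^*}_{P^*,r^*}-2\epsilon_1-\frac\epsilon2\ge V^{\pi^*}_{P^*,r^*}-\epsilon.$$
This holds simultaneously for all rewards and planning constraints. ∎

## D Proof of Theorem 6

Let $\mathcal Y=\{0,1\}^k\setminus\{0\}$ and $\chi_y(x)=(-1)^{\langle x,y\rangle}$. For $f:\{0,1\}^k\to[0,1]$, put $\hat f(y)=2^{-k}\sum_xf(x)\chi_y(x)$. By Parseval's identity, at most $1/a^2$ indices $y$ have $|\hat f(y)|>a$.

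### D.1 The common construction for (a) and (b)

Put $\theta=10\epsilon$. The class consists of a null model $P_\varnothing$ and a model $P_{j,y}$ for each $(j,y)\in[m]\times\mathcal Y$. The first action is an *arm*, a *test*, or *idle*.

Arm $j$ leads to a state $x\in\{0,1\}^k$. Its law is $2^{-k}(1+\theta\chi_y(x))$ under $P_{j,y}$, and it is uniform under the null model and the models with a different first index. The squared Hellinger distance between these two laws is at most $\theta^2/2$.

Tests are specified below. Idle actions and all unspecified transitions lead to a state $\bot$. Arms and tests cost 1, nothing else has a cost, and $\tau=\Delta$. The baseline idles, so $\kappa=\Delta$.

Fix $(j,y)$. Consider the reward that pays $(1+\chi_y(x))/2$ for arm $j$, and $1/2+\theta/4$ for every other first action. An $\epsilon$-optimal policy plays arm $j$ with probability at least $0.6$ under $P_{j,y}$, and at most $0.4$ under $P_\varnothing$.

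The set of safe policies is the same in every model. We may therefore assume that the algorithm never executes an unsafe policy, without lowering its success probability. Its transcript laws under $P_{j,y}$ and $P_\varnothing$ must be at total variation distance at least $1/3$. If it uses $T$ episodes, Lemma 4 gives a policy $\pi$, which idles with probability at least $1-\Delta$, such that
$$T\,I^\pi(P_{j,y},P_\varnothing)\ge1/324\quad\text{for all }(j,y).\tag{7}$$

### D.2 Proof of (a)

Take $H=2$, $m=\lceil2C/\theta^2\rceil$ and $2^k\in[2/\theta^2,4/\theta^2)$. There is one test. It leads to a state $u_j$, with $j$ uniform in $[m]$. At $u_j$, action $y$ leads to a state $\top$ if the model is $P_{j,y}$, and to $\bot$ otherwise.

*Lower bound.* Average the information over uniform $(j,y)$. An arm contributes at most $\theta^2/(2m)$. A test episode contributes at most $1/(m|\mathcal Y|)\le\theta^2/m$. By (7),
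$$T\ge\frac m{324\,\Delta\theta^2}=\Omega\Big(\frac C{\Delta\epsilon^4}\Big).$$

*Single-reward complexity.* Fix a reward and an accuracy $\alpha$. Let $f_j(x)$ be the best total reward available when arm $j$ leads to $x$. We may restrict attention to policies that act greedily at the states $x$. The value of such a policy differs between $P_{j,y}$ and $P_\varnothing$ by at most $\max\{\theta|\hat f_j(y)|,1/m\}$.

If $\alpha\ge2/m$, set $Y_j=\{y\in\mathcal Y:\theta|\hat f_j(y)|>\alpha/2\}$. Then $|Y_j|\le4\theta^2/\alpha^2$ by Parseval. If $\alpha<2/m$, set $Y_j=\mathcal Y$. The same bound holds, because $|\mathcal Y|<4/\theta^2\le\theta^2m^2$.

Repeat the test $\lceil8m\theta^2/\alpha^2\rceil=O(C/\alpha^2)$ times. At $u_j$, play a uniform element of $Y_j$, or any action if $Y_j$ is empty. If $\top$ appears, the model is identified and we plan in it. Otherwise we plan in $P_\varnothing$.

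A model $P_{j,y}$ with $y\in Y_j$ is identified with probability at least $1-e^{-2}$. For every other model, the policy planned in $P_\varnothing$ is $\alpha$-optimal. ∎

### D.3 Proof of (b)

Take $H=1$, $L=\lceil C/\epsilon^2\rceil$, $m=\lceil CL^2\rceil$ and $|\mathcal Y|\in[Lm,2Lm]$. There is a test for every $Z\subseteq[m]\times\mathcal Y$ of size $mL^2$. Under $P_{j,y}$ with $(j,y)\in Z$, this test displays $(j,y)$ with probability $1/L$. In all other cases it leads to $\bot$.

*Lower bound.* Averaged over uniform $(j,y)$, a test has information at most $L/|\mathcal Y|\le1/m$, and an arm has information at most $1/m$. By (7), $T\ge m/(324\Delta)=\Omega(C^3/(\Delta\epsilon^4))$.

*Single-reward complexity.* Let $f_j(x)$ be the reward when arm $j$ leads to $x$. Values differ between $P_{j,y}$ and $P_\varnothing$ by at most $\max\{\theta|\hat f_j(y)|,1/L\}\le\theta$. We plan in the true model if it is displayed, and in $P_\varnothing$ otherwise.

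- If $\alpha\ge2\theta$, no episodes are needed.
- If $2/L\le\alpha<2\theta$, note that at most $mL^2$ pairs satisfy $\theta|\hat f_j(y)|>1/L$. Choose $Z$ to contain them, and repeat this test $2L=O(C/\alpha^2)$ times.
- If $\alpha<2/L$, play $4m=O(C/\alpha^2)$ independent uniform tests. Each displays a non-null model with probability $L/|\mathcal Y|\ge1/(2m)$.

In each case, the output is $\alpha$-optimal with probability at least $1-e^{-2}$. ∎

### D.4 Proof of (c)

Take $H=2$, the action set $\mathcal Y$, a null model, and a model $P_y$ for each $y\in\mathcal Y$. The second state $x$ is uniform on $\{0,1\}^k$, except that under $P_y$, action $y$ makes it uniform on $\{\chi_y=1\}$. The last transition is fixed.

For a state-action reward, let $f(x)=\max_ar_2(x,a)$. A policy that is optimal in the null model is $2|\hat f(y)|$-optimal in $P_y$. At most $4/\alpha^2$ indices have $|\hat f(y)|>\alpha/2$. Play each of them $\lceil\log_2(12/\alpha^2)\rceil$ times, and declare the model to be $P_y$ if $\chi_y(x)=1$ every time. A true index among these is always declared, and the probability of any false declaration is at most $1/3$. Planning in the declared model, or else in the null model, proves the upper bound.

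For the lower bound, fix $y$. Let $r_2(x,a)=(1+\chi_y(x))/4$, and let the first reward be $1/8$ for every action except $y$, for which it is 0. Action $y$ has value $1/2$ under $P_y$ and $1/4$ under the null model. Every other action has value $3/8$. A $1/20$-optimal policy thus separates the two models as in D.1, and Lemma 4 gives $T\,I^\pi(P_y,P_\varnothing)\ge1/324$ for all $y$. Since $\sum_yI^\pi(P_y,P_\varnothing)\le1$, we get $T\ge|\mathcal Y|/324$. ∎

## E Auxiliary lemmas

These are versions of standard simulation and Hellinger subadditivity inequalities; see Foster et al. (2021). We include proofs for completeness. The symbols $t_P$ and $\ell_P$ are as in Appendix C.

**Lemma 3.** For all models $P,Q$ and all $\pi\in\mathcal X$:

(a) $I^\pi(P,Q)\le4H\,\mathsf h^2(\mathbb P_P^\pi,\mathbb P_Q^\pi)$.

(b) $\mathrm{TV}(\mathbb P_P^\pi,\mathbb P_Q^\pi)\le\sum_z\min\{d_P^\pi(z),d_Q^\pi(z)\}\,t_P(z)$.

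*Proof.* (a) Fix a step, and let $\nu_P,\nu_Q$ be the laws of the point visited at that step. By the triangle and data processing inequalities,
$$\mathsf h(\nu_Q\otimes P,\nu_Q\otimes Q)\le\mathsf h(\nu_Q,\nu_P)+\mathsf h(\nu_P\otimes P,\nu_Q\otimes Q)\le2\,\mathsf h(\mathbb P_P^\pi,\mathbb P_Q^\pi).$$
The square of the left side is this step's contribution to $I^\pi(P,Q)$. Sum over the steps.

(b) Run the two models together. While their histories agree, use the same action and a maximal coupling of the next states. They reach $z$ together with probability at most $\min\{d_P^\pi(z),d_Q^\pi(z)\}$, and then separate with probability $t_P(z)$. ∎

**Lemma 4.** Consider an algorithm that uses $n$ episodes. Let $\pi$ be the Markov policy equivalent under $Q$ to a uniformly random episode of its run on $Q$. For every model $P$, the laws of its transcript and output under $P$ and $Q$ are within total variation $6\sqrt{n\,I^\pi(P,Q)}$.

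*Proof.* All expectations are under $Q$. Index the transitions by $i\le nH$, and let $\xi_i=\sqrt{P(s'_i|z_i)/Q(s'_i|z_i)}$. Put $M=\mathbb E\sum_i\ell_P(z_i)=nI^\pi(P,Q)$.

Given the past and $z_i$, the variable $1-\xi_i$ has mean $\ell_P(z_i)$ and second moment at most $2\ell_P(z_i)$. Using the orthogonality of martingale differences, we get
$$\mathbb E\sum_i(1-\xi_i)^2\le2M,\qquad\mathbb E\Big|\sum_i(1-\xi_i)\Big|\le M+\sqrt{2M}.$$
In particular, some $\xi_i$ is below $1/2$ with probability at most $8M$. Otherwise, the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives
$$1-\prod_i\xi_i^2\le-2\sum_i\log\xi_i\le2\sum_i(1-\xi_i)+2\sum_i(1-\xi_i)^2.$$
The total variation distance equals $\mathbb E(1-\prod_i\xi_i^2)_+$, so it is at most $14M+\sqrt{8M}$. This is at most $6\sqrt M$ when $M\le1/36$. For larger $M$, the claim is trivial. ∎
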